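# Right Where Every Source Is Wrong: Gluing Weak Supervision across an Embedding Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings allow a weak supervision model to learn source accuracies that vary across the data. However, votes determine these accuracies only up to a separate sign in each region. The usual remedy assumes that sources are better than random everywhere. We determine what it costs to assume this only on average.

We consider binary labels and at least three conditionally independent sources. Accuracies and class balance are Lipschitz on $[0,1]^d$, $d\ge2$, coverage is bounded below, and the data density is bounded above and below. A margin exponent $\alpha\ge1$ measures how rare low-signal points are. With $n$ unlabeled and $k\le n$ gold examples, the minimax excess risk is, up to logarithms,

$$n^{-\frac1{d+2}}+n^{-\frac{\alpha-1}{d+4}}\min\Big\{(k+1)^{-\frac1{d+2}},\ n^{-\frac{\alpha-1}{(d-1)(d+4)}}\Big\}^2 .$$

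The lower bound requires the margin constant to be large enough and the guaranteed average accuracy small enough. Without gold labels, consistent learning is impossible at $\alpha=1$ and possible for every $\alpha>1$. After almost every small constant shift of the parameters, it attains the fully supervised rate up to logarithms, even if all sources are wrong on a constant fraction of the data.

For $\alpha>1$, isoperimetric embedding distributions and well-specified Lipschitz model classes, we also prove dimension-free bounds, up to one global relabeling. These cover multiclass label models.

## 1 Introduction

Weak supervision combines noisy sources into labels by estimating how accurate each source is. Chen et al. [1] observed that accuracies vary across the data, and that foundation model embeddings make this variation smooth. Their method, LIGER, partitions the embedding space and estimates accuracies in each part.

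Local estimation has a price. Three sources that are usually right agree exactly as often as three sources that are usually wrong. A global model must resolve this ambiguity once, but a local model must resolve it in every part. The analysis in [1] does so by assuming that every source is better than random on every part. It also takes each part's class balance as known.

This assumption excludes the most harmful kind of local variation. On sarcastic reviews, for example, all keyword rules may fail together. Can an embedding reveal such a region without labels? If it cannot, how many labels are needed?

Our approach is to carry signs from place to place. A Lipschitz accuracy cannot change sign without passing through zero. While one source passes through zero, the others can hold the orientation. The orientation is lost only across a *wall* of low-signal points. Walls that are too faint to see through with $n$ examples have limited total area, and isoperimetry limits the volume they can enclose.

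Our contributions are as follows.

- **An algorithm.** It certifies local signs, glues them across the embedding space, and extends the result to uncertified regions. For a fixed dimension and number of sources, it runs in polynomial time.
- **Matching bounds.** For the binary model of [1] on a cube, we find the minimax rate jointly in unlabeled and gold examples, up to logarithms (Theorem 1). Almost every small shift of a Lipschitz instance falls in the regime where gold labels do not improve this rate (Proposition 1).
- **Dimension-free bounds.** Under isoperimetry, a margin exponent above one and a well-specified Lipschitz class, least squares on the votes learns the labels up to one global permutation (Theorem 2).

## 2 Background

We set up the learning problem in Section 2.1. Section 2.2 gives the label model and our assumptions.

### 2.1 Problem Setup

An example has an embedding $z\sim P$, a label $y\in\{\pm1\}$ and votes $\lambda_1,\dots,\lambda_m\in\{-1,0,1\}$, where $0$ is an abstention and $m\ge3$. We observe $n$ i.i.d. pairs $(z,\lambda)$ and, independently, $k\le n$ i.i.d. gold triples $(z,\lambda,y)$. We output a predictor $g(z,\lambda)$, whose excess risk is

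$$\mathcal E(g)=\Pr(g(z,\lambda)\ne y)-\min_{g'}\Pr(g'(z,\lambda)\neq y).$$

We write $\|\cdot\|$ for the sup norm and $|A|$ for volume. Constants $c,C>0$ may change from line to line and never depend on $n$ or $k$.

### 2.2 Label Model

We use the model of [1]. The class balance is $v_0(z)=\mathbb E[y\mid z]$. Given $(y,z)$, the sources are independent. Source $i$ votes with probability $p_i(z)$, and its vote equals $y$ with probability $(1+v_i(z))/2$. We call $v=(v_0,\dots,v_m)$ the *accuracy field*. With $\lambda_0=1$,

$$\Pr(y,\lambda\mid z)=\pi_z(\lambda)\prod_{i=0}^m\big(1+y\lambda_iv_i(z)\big),\tag{1}$$

where the weights $\pi_z(\lambda)\ge0$ depend only on the coverages and sum to $1/2$.

**Inference.** For $w\in[-1,1]^{m+1}$, let

$$\Delta_w(\lambda)=\prod_i(1+\lambda_iw_i)-\prod_i(1-\lambda_iw_i),\qquad g_w=\operatorname{sgn}\Delta_w,$$

with ties broken arbitrarily. This is the weighted vote with weights $\operatorname{artanh}w_i$. The Bayes rule at $z$ is $g_{v(z)}$.

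**Estimation.** For $i\neq j$, the agreement $b_{ij}=\mathbb E[\lambda_i\lambda_j\mid \lambda_i\lambda_j\ne0,z]$ equals $v_iv_j$. The triplet method [2] recovers

$$|v_i|=\sqrt{|b_{ij}b_{il}/b_{jl}|}\tag{2}$$

from any three nonzero coordinates. Replacing $v(z)$ by $-v(z)$ preserves the law of the votes and reverses the Bayes rule.

**Definition 1 (Margin).** The *strength* $u(v)$ is the third largest of $|v_0|,\dots,|v_m|$. We abbreviate $u(v(z))$ to $u(z)$. The $(\alpha,M)$-*margin condition* holds if $P(u(z)\le s)\le Ms^\alpha$ for all $s\in(0,1]$.

**Definition 2 (Instances).** Fix $d\ge2$, $L,\kappa\ge1$, $M>0$ and $a_0\in(0,1]$. The class $\mathcal P_\alpha$ consists of the models (1) on $([0,1]^d,\|\cdot\|)$ such that:

- **(A1)** $P$ has a density in $[1/\kappa,\kappa]$, and $p_i(z)\ge1/\kappa$ for all $i,z$.
- **(A2)** Each $v_i$ is $L$-Lipschitz.
- **(A3)** $\int\bar v\,dP\ge a_0$, where $\bar v=\frac1m\sum_{i\ge1}v_i$.
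- **(A4)** The $(\alpha,M)$-margin condition holds.

**Example.** For $\varphi\in\mathbb R^2$ and $0<\gamma\le1/2$, define

$$\Phi(\varphi)=\gamma\,(\varphi_2,\ \varphi_1,\ \varphi_1+\varphi_2,\ \varphi_1-\varphi_2,\ \varphi_1,\dots,\varphi_1)\in\mathbb R^{m+1}.\tag{3}$$

Any two of the first four coordinates are independent linear forms, so $u(\Phi(\varphi))\ge c\gamma\|\varphi\|$.

Let $\varphi$ rotate at constant speed from $(1,0)$ to $(-1,0)$ as $z_1$ goes from $1/2$ to $3/4$, and stay constant elsewhere. Under uniform $P$, the field $\Phi(\varphi)$ has positive average accuracy and strength bounded below. On $\{z_1>3/4\}$, the classes are balanced and every source is worse than random. Taking positive roots in (2) reverses the Bayes rule there, even with infinite data.

## 3 Gluing Algorithm

We use a coarse grid for signs and a finer grid for magnitudes. With $N=n/\log n$, set

$$t=1/\lceil N^{1/(d+4)}\rceil,\qquad \delta=t/\lceil tN^{1/(d+2)}\rceil,\qquad r=1/\lceil(k+1)^{1/(d+2)}\rceil .$$

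*Coarse cells* $Q$ have side $t$. They are subdivided into *fine cells* $F$ of side $\delta$. For any cell, $\hat b_{ij}$ is the average of $\lambda_i\lambda_j$ over its unlabeled points with $\lambda_i\lambda_j\ne0$. Empty averages and undefined triplet estimates are set to zero.

Let $\tau=C_1t$, with $C_1$ from Lemma 2, and let $c_0=a_0/(4\kappa)$.

**Algorithm 1.**

1. **Certify.** In each coarse cell $Q$, apply (2) to $\hat b(Q)$ for every triple of indices in $\{0,\dots,m\}$. A triple *passes* if its three estimates are at least $11\tau$. Let $I(Q)$ be the union of the passing triples. Call $Q$ *trusted* if some triple has all three estimates at least $200\tau$.

2. **Glue.** Link two coarse cells if they share a face and their sets $I$ intersect. In each connected component, propagate signs $\hat\sigma_i(Q)$, $i\in I(Q)$, along a spanning tree from an arbitrary start. Within a cell, use $\hat\sigma_i\hat\sigma_j=\operatorname{sgn}\hat b_{ij}(Q)$. Across a link, keep the sign of a shared index.

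3. **Fit.** For each fine cell $F$ in a trusted $Q$, let $w(F)$ minimize $\max_{i\ne j}|w_iw_j-\hat b_{ij}(F)|$ over the $\delta$-grid of $[-1,1]^{m+1}$. Let $i^*$ maximize $|w_i|$. If $i^*\in I(Q)$, negate $w$ if necessary so that $w_{i^*}\hat\sigma_{i^*}(Q)\ge0$.

4. **Orient.** Let $D_0$ be a largest component, and let $U$ be the complement of its trusted cells. If $|U|\le c_0$, negate $w$ throughout $D_0$ if necessary so that $\bar w$ has a nonnegative sum over the unlabeled points outside $U$.

5. **Extend.** If $|U|^{1/d}\le c_0r$, predict with $g_{w(F)}$ outside $U$. Process the fine cells of $U$ in any order. Give each the rule of the nearest fine cell outside $U$ that has not yet been copied. Then stop.

6. **Otherwise, use gold labels.**
   - Take each component $D\ne D_0$ with $|D|\ge r^d$, and also $D_0$ if $|U|>c_0$. Choose the overall sign of $w$ on it that makes fewer gold mistakes on its trusted cells.
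   - Predict with $g_{w(F)}$ on the trusted cells of these components and of $D_0$.
   - Elsewhere predict with $g_{\tilde v}$. Here $\tilde v_i$ averages the nonzero gold values of $y\lambda_i$ within cubes of side $r$.

The algorithm uses $L,\kappa$ and $a_0$. It does not need $\alpha$, $M$ or any class balance.

## 4 Theoretical Analysis

We first show that Algorithm 1 is minimax optimal up to logarithms. We then ask which margin exponents are typical, and finally remove the dependence on dimension. Proofs are in the appendix.

### 4.1 Minimax Generalization Error

Let $\Pi=n^{-(\alpha-1)/(d+4)}$ and

$$\psi(n,k)=n^{-1/(d+2)}+\Pi\cdot\min\big\{(k+1)^{-1/(d+2)},\ \Pi^{1/(d-1)}\big\}^2 .$$

**Theorem 1.** *Let $\alpha\ge1$. The following hold for all sufficiently large $n$ and all $0\le k\le n$.*

*(a) On every instance in $\mathcal P_\alpha$, Algorithm 1 has $\mathbb E\,\mathcal E\le C\psi(n,k)\log^2n$.*

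*(b) Suppose $M\ge M_0$ and $a_0\le a_*$, where $M_0,a_*>0$ depend only on $d,m,\alpha$. Then every estimator has $\mathbb E\,\mathcal E\ge c\,\psi(n,k)/\log^3n$ on some instance in $\mathcal P_\alpha$. If $\alpha=1$ and $k=0$, the lower bound improves to a constant.*

The two terms of $\psi$ have different origins.

- **Estimation.** The term $n^{-1/(d+2)}$ remains even if all examples are labeled.
- **Orientation.** Votes reveal only products of accuracies, so a wall of thickness and strength $n^{-1/(d+4)}$ is opaque. The margin condition allows such walls a total area of $\Pi$. If they enclose regions of diameter $R$, these regions have total volume $\Pi R$ and signal $R$. Isoperimetry forces $R\lesssim\Pi^{1/(d-1)}$, and gold labels orient a region once $kR^{d+2}\gtrsim1$.

For $k=0$ there are three regimes. Let $\alpha_*=2-\frac6{(d+1)(d+2)}$.

| Margin exponent | Minimax excess risk without labels, up to logarithms |
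|---|---|
| $\alpha\le1$ | constant |
| $1<\alpha<\alpha_*$ | $n^{-\frac{(\alpha-1)(d+1)}{(d-1)(d+4)}}$ |
| $\alpha\ge\alpha_*$ | $n^{-1/(d+2)}$, the fully supervised rate |

The first row uses the fact that $\mathcal P_\alpha$ grows as $\alpha$ decreases.

In the middle regime, gold labels do not improve the rate until $k$ reaches $\Pi^{-(d+2)/(d-1)}$. For every $\alpha\ge1$, $\sqrt n$ gold labels give the same rate as labeling all $n$ examples.

### 4.2 Typical Margins

Low strength requires $m-1$ coordinates to be small at once. A random shift makes this rare.

**Proposition 1.** *Let $P$ be any distribution, and let $v$ take values in $[-1+\nu,1-\nu]^{m+1}$ for some $\nu>0$. For almost every $\xi\in[-\nu,\nu]^{m+1}$ and every $\alpha<m-1$, the field $v+\xi$ satisfies the $(\alpha,M)$-margin condition for some finite $M$.*

Suppose also that (A1) and (A2) hold and $\int\bar v\,dP\ge a_0+\nu$. We have $\alpha_*<2\le m-1$. So for almost every shift, Algorithm 1 has excess risk $O(n^{-1/(d+2)}\log^2n)$ with no gold labels. The constant depends on the shift. Three sources suffice, and no region needs to contain a source known to be reliable.

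### 4.3 High-Dimensional Embeddings and General Label Models

Grids are impractical in high dimension, where one would instead fit a small model on top of the embedding. We show that a Lipschitz model of this kind glues the signs automatically.

**Definition 3 (Isoperimetry).** A separable metric probability space $(\mathcal Z,\rho,P)$ is $\Gamma$-*isoperimetric* if all measurable $A,A'$ satisfy

$$P\big(\mathcal Z\setminus(A\cup A')\big)\ge\Gamma\,\rho(A,A')\min\{P(A),P(A')\}.$$

The standard Gaussian on Euclidean $\mathbb R^d$ has $\Gamma\ge c$. Every isotropic log-concave law has $\Gamma\ge c/\sqrt{\log d}$ [3].

**Definition 4 (General label model).** Fix $K$ classes and a finite set of vote patterns. A *label model* is a compact semialgebraic set $\Theta$ of probability tables $\theta(y,\lambda)$ that is closed under permuting the rows $y$. Tables carry the $\ell_1$ norm, and $\bar\theta$ denotes the vote marginal. A *strength* is a continuous semialgebraic function $u:\Theta\to[0,1]$ with two properties:

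- Any two rows of $\theta$ are at distance at least $u(\theta)$.
- If $u(\theta)>0$, every $\theta'\in\Theta$ with $\bar\theta'=\bar\theta$ is a row permutation of $\theta$.

For example, take conditionally independent sources with arbitrary confusion matrices, where abstention may depend on the class. Compute the $K$-th singular value of each source's table $\Pr(y,\lambda_i)$, and let $u$ be the third largest. The first property follows by marginalizing. The second is Kruskal's theorem [4]: a sum of $K$ rank-one three-way tensors whose factor matrices have rank $K$ determines its summands. Any further sources are grouped with the third.

Let $\mathcal F$ be a known class of $L$-Lipschitz parameter fields that contains the truth. Suppose it contains a uniform $1/n$-net of size at most $e^V$, where $1\le V\le n$. We minimize an empirical squared loss over this net and predict with the Bayes rule of the fit. The loss is

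$$\sum_{i<j:\ \lambda_i\lambda_j\ne0}\big(\lambda_i\lambda_j-w_i(z)w_j(z)\big)^2\ \text{ for model (1)},\qquad \|\mathbf 1_\lambda-\bar\theta(z)\|_2^2\ \text{ in general},$$

where $\mathbf 1_\lambda$ is the indicator vector of the observed pattern. Let $\mathcal E^\circ$ be the excess risk after the best global relabeling of the predictions.

**Theorem 2.** *Suppose the embedding space is $\Gamma$-isoperimetric and the truth satisfies the $(\alpha,M)$-margin condition with $\alpha>1$. No gold labels are used.*

*(a) In model (1) with $p_i\ge1/\kappa$,*

$$\mathbb E\,\mathcal E^\circ\le C(1+L/\Gamma)\,(V/n)^{\min\{\frac{\alpha-1}{\alpha+4},\frac12\}}.$$

*For $\alpha\le6$ and large enough $M$, no estimator has a better exponent uniformly over such problems, even with $L=\Gamma=V=1$.*

*(b) For any label model and strength, there is $\zeta=\zeta(\Theta,u,\alpha)>0$ such that $\mathbb E\,\mathcal E^\circ\le C(1+L/\Gamma)(V/n)^\zeta$.*

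*The constants $C$ depend only on $\alpha$, $M$ and on $(m,\kappa)$ or $(\Theta,u)$, respectively.*

The embedding dimension enters only through $V$ and $\Gamma$. By Proposition 1, eight sources typically give $\alpha=6$, and hence the rate $\sqrt{V/n}$ in (a).

## 5 Related Work

**Weak supervision.** Moment methods recover constant accuracies up to one sign [2, 5]. LIGER [1] localizes them. We take from it the model, the use of partitions and the idea of extension. To our knowledge, Theorem 1 is the first minimax rate for this model that allows sources to be worse than random on unknown regions.

**Instance-dependent noise.** Liu et al. [6] use Kruskal's theorem to identify transition matrices up to a permutation at each input. This permutation is commonly fixed by diagonal dominance [7]. Theorem 2 reduces the ambiguity to one global permutation and gives a finite-sample bound.

**Expansion.** Wei et al. [8] and Lang et al. [9] show that a classifier that is robust on neighborhoods can correct its pseudolabeler. Their arguments propagate labels. Ours propagates the orientation of the accuracies, so the labels themselves may be noisy everywhere.

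**Gluing by continuity.** Several of our ingredients have precedents.

- Matching mixture components by continuity is standard in mixtures of regressions [10, 11]. Aragam and Yang [11] show how crossings can prevent uniform consistency.
- Sign propagation on a neighbor graph is used to orient surfaces [12].
- Cheeger constants control the stability of phase retrieval [13].
- Using gold labels to name connected components is familiar in semi-supervised learning [14].
- Definition 1 adapts the usual margin condition [15] to a vector field.

**Information percolation.** Our lower bound uses the erasure argument from synchronization on graphs [16, 17]. The new step is to build such a problem inside a Lipschitz field with a prescribed margin.

## 6 Conclusion

A smooth embedding can determine the signs of source accuracies as well as their magnitudes. In the setting of Theorem 1, this is possible without labels exactly when the margin exponent exceeds one.

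Our results have limits. Theorem 1 assumes conditional independence and coverage bounded below, and its constants depend on the dimension. Theorem 2 assumes a well-specified class and makes no claim about running time. We have not tested either method on real embeddings.

## References

1. M. Chen, D. Fu, D. Adila, M. Zhang, F. Sala, K. Fatahalian, C. Ré. Shoring up the foundations: Fusing model embeddings and weak supervision. arXiv:2203.13270, 2022.
2. D. Fu, M. Chen, F. Sala, S. Hooper, K. Fatahalian, C. Ré. Fast and three-rious: Speeding up weak supervision with triplet methods. ICML, 2020.
3. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
4. J. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.
5. A. Jaffe, B. Nadler, Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. arXiv:1407.7644.
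6. Y. Liu, H. Cheng, K. Zhang. Identifiability of label noise transition matrix. arXiv:2202.02016.
7. C. Nguyen, T.-T. Do, G. Carneiro. Towards the identifiability in noisy label learning: A multinomial mixture modelling approach. arXiv:2301.01405.
8. C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.
9. H. Lang, D. Sontag, A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043.
10. M. Huang, R. Li, S. Wang. Nonparametric mixture of regression models. *JASA*, 2013.
11. B. Aragam, R. Yang. Uniform consistency in nonparametric mixture models. arXiv:2108.14003.
12. H. Hoppe, T. DeRose, T. Duchamp, J. McDonald, W. Stuetzle. Surface reconstruction from unorganized points. SIGGRAPH, 1992.
13. P. Grohs, M. Rathmair. Stable Gabor phase retrieval and spectral clustering. *Comm. Pure Appl. Math.*, 2019.
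14. A. Singh, R. Nowak, X. Zhu. Unlabeled data: Now it helps, now it doesn't. NeurIPS, 2008.
15. J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
16. E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.
17. Y. Polyanskiy, Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.
18. B. Bollobás, I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 1991.
19. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

# Appendix

Appendix A collects pointwise properties of the label model. Appendix B proves the results of Section 4.

## A Properties of the Label Model

For a rule $g$ on vote patterns, define its *regret* at $v$ by

$$\ell(g,v)=\max_\lambda\big(-g(\lambda)\Delta_v(\lambda)\big)_+ .$$

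By (1), the excess risk on any region is at most the $P$-integral of the regret. The regret is $C$-Lipschitz in $v$, and $\ell(g,0)=\ell(g_w,w)=0$. Hence

$$\ell(g,v)\le C\|v\|,\qquad \ell(g_w,v)\le C\|w-v\|.\tag{4}$$

Suppose two instances have the same $P$, full coverage, and opposite fields on a set $A$. For any predictor, their excess risks on $A$ sum to

$$\mathbb E\big[\,|\mathbb E[y\mid z,\lambda]|\,\mathbf 1_A\big]\ \ge\ \int_A|\mathbb E[y\lambda_1\mid z]|\,dP=\int_A|v_1|\,dP.\tag{5}$$

**Lemma 1.** *Let $v,w\in[-1,1]^{m+1}$ with $u=u(v)>0$. Suppose $|w_iw_j-v_iv_j|\le\varepsilon u$ for all $i\ne j$, and $\|v\|\ge64m\varepsilon$. Let $i^*$ maximize $|w_i|$. Then $w_{i^*}\ne0$ and $|v_{i^*}|\ge\|v\|/2$. If also $w_{i^*}v_{i^*}>0$, then:*

1. $\ell(g_w,v)\le C\varepsilon$;
2. $\|w-v\|\le26\varepsilon/u$;
3. $w_i\operatorname{sgn}(v_i)\ge\frac12\min\{|v_i|,u\}-9\varepsilon$ *for every $i$.*

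*Proof.* We allow all patterns in $\{-1,0,1\}^{m+1}$, so that the coordinates play symmetric roles. After reindexing and changing signs, assume $v_1\ge v_2\ge v_3=u\ge\dots\ge0$.

For $j\ge2$, choose $l\in\{2,3\}\setminus\{j\}$. Since $v_1v_l\ge64m\varepsilon u$, we have $w_1w_l\ge v_1u/2$. Writing $w_j/w_1=w_jw_l/(w_1w_l)$ gives

$$\Big|\frac{w_j}{w_1}-\frac{v_j}{v_1}\Big|\le\frac{4\varepsilon}{v_1}\le\frac1{16m}.\tag{6}$$

As $|w_{i^*}/w_1|\ge1$, this shows that $v_{i^*}\ge v_1/2$ and $w_{i^*}/w_1>0$. From now on assume $w_{i^*}>0$, so $w_1>0$.

For $j\ge2$, expand $w_j^2=(w_1w_j)(w_j/w_1)$ using (6). This gives $|w_j^2-v_j^2|\le5\varepsilon v_j+4\varepsilon^2$. If $v_j\le\varepsilon$, then $w_j^2\le10\varepsilon^2$. If $v_j>\varepsilon$, then $w_1w_j\ge v_1v_j-\varepsilon u>0$, so $w_j>0$ and we may divide by $w_j+v_j$. In both cases,

$$|w_j-v_j|\le9\varepsilon\qquad(j\ge2).\tag{7}$$

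By (6), $w_1\ge|w_2|/2$. Together with (7), this proves claim 3.

If $v_2\ge8\varepsilon$, then (6), (7) and $w_1=w_2/(w_2/w_1)$ give

$$|w_1-v_1|\le26\varepsilon v_1/v_2.\tag{8}$$

Otherwise $|w_1-v_1|\le1\le8\varepsilon/u$. This proves claim 2.

For claim 1, first suppose $v_2\ge v_1/(8m)$. Then $v_2\ge8\varepsilon$, and (4), (7) and (8) finish the proof. Otherwise, by (6), both vectors have every other coordinate at most $1/(4m)$ times the first in magnitude. We have $\operatorname{artanh}x\ge x$ on $[0,1]$ and $\operatorname{artanh}x\le2x$ on $[0,1/2]$. So both weighted votes equal $\lambda_1$ whenever $\lambda_1\ne0$. When $\lambda_1=0$, (7) gives $|\Delta_w-\Delta_v|\le C\varepsilon$. ∎

## B Proofs

### B.1 Proof of Theorem 1(a)

We may assume $\alpha\le2$. Indeed, $\mathcal P_\alpha\subset\mathcal P_2$ for $\alpha>2$, and $\psi\asymp n^{-1/(d+2)}$ for all $\alpha\ge2$. Cells are closed. Note that $t^2\le C\delta$.

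**Lemma 2.** *There is $C_1=C_1(d,m,L,\kappa)$ such that, with probability at least $1-1/n$, the following hold for all $i\neq j$, all cells and all points $z$ in the cell:*

$$|\hat b_{ij}(Q)-v_i(z)v_j(z)|\le\tau\big(|v_i(z)|+|v_j(z)|+\tau\big),$$

$$|\hat b_{ij}(F)-v_i(z)v_j(z)|\le C_1\delta,\qquad |P_n(F)/P(F)-1|\le C_1\delta .$$

*Here $P_n$ is the empirical law of the unlabeled embeddings.*

*Proof.* We take a union bound over at most $2n$ cells and all pairs. By Chernoff's bound, a cell of side $a$ contains at least $na^d/(2\kappa^3)$ points with $\lambda_i\lambda_j\ne0$. By Hoeffding's inequality, $\hat b_{ij}$ is then within $C\sqrt{\log n/(na^d)}$ of a weighted average of $v_iv_j$ over the cell. This deviation is $O(t^2)$ for $a=t$ and $O(\delta)$ for $a=\delta$.

By (A2), the weighted average is within $La(|v_i(z)|+|v_j(z)|+La)$ of $v_i(z)v_j(z)$. The last inequality in the lemma is Chernoff's bound. ∎

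We condition on an unlabeled sample in this event. Its failure costs at most $1/n$.

**Lemma 3.** *Fix $z\in Q$ and a triple with estimates $\hat a_i$, and write $x_i=|v_i(z)|$. If all three $x_i\ge5\tau$, then $x_i/3\le\hat a_i\le3x_i$. If the triple passes, then all three $x_i\ge5\tau$.*

*Proof.* By Lemma 2,

$$x_i,x_j\ge5\tau\quad\Longrightarrow\quad \frac{\hat b_{ij}}{v_i(z)v_j(z)}\in\Big[\frac12,\frac32\Big].\tag{9}$$

This gives the first claim.

Now suppose $\{i,j,l\}$ passes but $x_i<5\tau$. Then

$$121\tau^2\le\hat a_i\hat a_j=|\hat b_{ij}|\le(x_i+\tau)(x_j+\tau)\le6\tau(x_j+\tau).$$

So $x_j\ge5\tau$, and likewise $x_l\ge5\tau$. Therefore

$$\hat a_i^2\le\frac{36\tau^2(1.2x_j)(1.2x_l)}{x_jx_l/2}<121\tau^2,$$

which is a contradiction. ∎

**The glued signs are correct.** For $i\in I(Q)$, Lemma 3 shows that $v_i$ has a constant sign on $Q$. By (9), the relative signs within a cell are correct. Linked cells intersect, so a shared index has the same sign in both. Hence each component $D$ has one sign $\omega_D$ such that $\hat\sigma_i(Q)=\omega_D\operatorname{sgn}v_i$ throughout $D$.

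Lemma 3 has three further consequences.

- On a trusted cell, $u\ge66\tau$.
- A trusted cell is linked to all its neighbors. To see this, apply the lemma at a point of the common face.
- On an untrusted cell, $u<600\tau$. By (A1) and (A4), the number $N_u$ of untrusted cells therefore satisfies $N_ut^d\le Ct^\alpha$.

**Error on trusted cells.** Let $z\in F\subset Q\subset D$ with $Q$ trusted, and let $w=w(F)$ after Step 3. We claim that

$$\ell(g_{\omega_Dw},v(z))\le C\min\Big\{1,\frac{\delta}{u(z)}\Big\},\qquad \|\omega_Dw-v(z)\|\le C\min\Big\{1,\frac\delta{u(z)^2}\Big\}.\tag{10}$$

Comparing $w$ with the grid point nearest $v(z)$ gives $|w_iw_j-v_iv_j|\le(2C_1+2)\delta$. Put $\varepsilon=(2C_1+2)\delta/u$. If $\|v\|<64m\varepsilon$, then (10) follows from (4) and $u\le\|v\|$.

Otherwise, Lemma 1 gives $|v_{i^*}|\ge u/2\ge33\tau$. So $i^*$ forms a passing triple with two of the three largest coordinates. Step 3 has therefore aligned $w$, and Lemma 1 applied to $\omega_Dw$ proves (10).

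Since $\alpha\ge1$, the first bound in (10) has integral at most $C\delta\log n$. The second has integral $o(1)$, uniformly over $\mathcal P_\alpha$.

**The other components are small.** We use the isoperimetric inequality for the grid [18]. If a union $A$ of cells has $|A|\le1/2$, the faces separating it from the rest of the cube have total area at least $c|A|^{1-1/d}$.

Every component other than $D_0$ has volume at most $1/2$. Every face between two components belongs to an untrusted cell. Hence

$$\sum_{D\ne D_0}|D|^{1-1/d}\le CN_ut^{d-1}\le Ct^{\alpha-1},\qquad |U|^{1-1/d}\le Ct^{\alpha-1}.\tag{11}$$

The second bound follows by subadditivity of $x^{1-1/d}$, because $U$ is covered by these components and the untrusted cells.

**Step 4 is correct.** Suppose $|U|\le c_0$. By Lemma 2, (10) and (A3), the vectors from Step 3 satisfy

$$\omega_{D_0}\int_{U^c}\bar w\,dP_n\ge a_0-\kappa|U|-o(1)>0 .$$

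**If Step 5 runs.** Fewer than $2|U|/\delta^d$ fine cells are ever unavailable for copying. At least that many have centers within distance $(2|U|)^{1/d}\le1$ of any given center. So each copy travels at most this distance.

No cell is copied twice, and the regret is Lipschitz in $v$. By (A1), (A2) and (10),

$$\mathcal E\le C\delta\log n+C|U|^{1+1/d}.$$

Write $|U|^{1+1/d}=|U|^{1-1/d}|U|^{2/d}$. Then (11) and $|U|^{1/d}\le r$ give

$$\mathcal E\le C\delta\log n+Ct^{\alpha-1}\min\{r,\ t^{(\alpha-1)/(d-1)}\}^2.\tag{12}$$

**If Step 6 runs.** Now (11) gives $r\le Ct^{(\alpha-1)/(d-1)}$. Correctly oriented trusted cells cost $C\delta\log n$ in total. It suffices to bound each remaining expected cost by $C(t^{\alpha-1}r^2+\delta)$.

Choosing between two predictors on $D$ costs at most the estimation error of their risk difference. In expectation this is at most $\sqrt{2P(D)/(k+1)}$. If $|D|\ge r^d$, then because $d\ge2$,

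$$\sqrt{2P(D)/(k+1)}\le C|D|^{1/2}r^{d/2+1}\le C|D|^{1-1/d}r^2 .$$

By (11), these costs sum to at most $Ct^{\alpha-1}r^2$ over $D\ne D_0$. Gold labels orient $D_0$ only when $|U|>c_0$. In that case $t^{\alpha-1}\ge c$ by (11), and the cost is at most $Cr^2\le Ct^{\alpha-1}r^2$.

Finally, at every $z$,

$$\mathbb E\|\tilde v-v(z)\|\le Lr+C\big((k+1)r^d\big)^{-1/2}\le Cr .$$

We use $\tilde v$ on untrusted cells and on components $D\ne D_0$ with $|D|<r^d$. By (11), these have total volume at most $C(t^\alpha+rt^{\alpha-1})$. By (4), they cost at most $Ct^{\alpha-1}(rt+r^2)\le C(t^{\alpha-1}r^2+\delta)$.

So (12) holds in expectation in both cases. Substituting $t,\delta$ and $r$ proves the claim. ∎

### B.2 Proof of Theorem 1(b)

Take $P$ uniform and $p_i\equiv1$. Let $\gamma$ be a sufficiently small constant depending on $d$ and $m$.

**The estimation term.** Divide the cube into cubes $H$ of side $a\asymp n^{-1/(d+2)}$. Set $v_2=v_3=1/2$ and

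$$v_1=\tfrac45\pm\gamma\operatorname{dist}(z,\partial H),$$

with one sign for each cube. Set all other coordinates to zero. These fields have $u\equiv1/2$ and $\bar v\ge1/m$, so they lie in $\mathcal P_\alpha$.

When $(\lambda_1,\lambda_2,\lambda_3)=(1,-1,-1)$, we have $\Delta_v=\frac52(v_1-\frac45)$. So the excess risks on $H$ under its two signs sum to at least $c\gamma a^{d+1}$. Changing one sign gives a KL divergence of at most $Cn\gamma^2a^{d+2}\le1/2$, even with $2n$ labeled examples. Assouad's lemma gives the lower bound $cn^{-1/(d+2)}$.

This settles $\alpha>2$, so assume $1\le\alpha\le2$.

**The case $\alpha=1$, $k=0$.** Let $H=[0,1/4]^d$. Set every coordinate of $v$ to $\operatorname{dist}(z,\partial H)$, and form a second field by negating $v$ on $H$. Both fields lie in $\mathcal P_1$ and have the same vote law. By (5), one of them has expected excess risk at least a constant.

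**Parameters for the orientation term.** Let

$$h=n^{-1/(d+4)},\qquad J=\lceil\log n\rceil,\qquad\Lambda=h^{\alpha-1}/J=\Pi/J .$$

Let $R$ be the largest multiple of $h$ not exceeding $\min\{(k+1)^{-1/(d+2)},\Lambda^{1/(d-1)}\}$. If $R<8Jh$, the second term of $\psi$ is $O(J^4h^2)=o(n^{-1/(d+2)})$ and we are done. So assume $R\ge8Jh$.

Let $B=\lfloor(\Lambda/R^{d-1})^{1/d}\rfloor\ge1$ and $S=BR$. Then

$$2^{-d}\Lambda\le B^dR^{d-1}\le\Lambda.\tag{13}$$

Also $S^d\le1/J$, so $S\le1/4$ for large $n$.

**The random field.** Tile $[0,S]^d$ by $B^d$ blocks of side $R$. The *wall* of a block consists of its points within distance $Jh$ of its boundary. Its *core* consists of its points at distance at least $Jh$. Let $\mathcal W$ be the union of the walls, and let $\varrho(z)=\operatorname{dist}(z,\mathcal W)$.

Assign a sign $\sigma_a$ to each lattice point $a\in h\mathbb Z^d$:

- Points that are not interior to a block get $+1$.
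- All points in the core of a block share one uniform sign, independently across blocks.
- All remaining points get independent uniform signs.

Triangulate each lattice cube into the $d!$ simplices spanned by monotone lattice paths from its lowest to its highest corner. Let $\chi(a)\in\{0,\dots,d\}$ be $\sum_i a_i/h$ modulo $d+1$. The vertices of each simplex have distinct values of $\chi$.

Let $\varphi$ be affine on each simplex, with

$$\varphi(a)=\sigma_a\big(\varrho(a)+h,\ h\chi(a)\big),$$

and set $v=\Phi(\varphi)$ as in (3).

**Every such field lies in $\mathcal P_\alpha$.** The signs on a simplex can differ only if it lies in a wall, where $\varrho=0$. So $\varphi$ changes by at most $2dh$ along any edge. For small $\gamma$, the field $v$ is therefore $1$-Lipschitz and bounded by $1$. Outside the walls, $|\varphi_1|\ge\max\{h,\varrho\}$.

For (A3), note that $\bar v=\gamma\varphi_1$. The function $\varphi_1$ is positive outside $[0,S]^d$, at least $1/4$ on $\{z_1\ge1/2\}$, and at least $-1$ on $[0,S]^d$. Hence $\int\bar v\,dP\ge\gamma/16$.

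For (A4), it suffices to show that $|\{\|\varphi\|\le s\}|\le Cs^\alpha$ for $s\le1$.

*Case $s<h$.* Only the walls contribute, and $|\mathcal W|\le2dh^\alpha$ by (13). On a wall simplex, $\varphi/h$ maps the vertices to points $\pm(1,j)$, $j=0,\dots,d$. There are finitely many sign patterns, and each is of one of two kinds.

- The affine map has rank two. It then sends the uniform law to a law with bounded density.
- The image lies on a line. This line misses the origin, because the points $\pm(1,j)$ are pairwise linearly independent.

In both cases, $\|\varphi\|\le s$ on at most a fraction $C(s/h)^2$ of the simplex. The total volume is at most $Ch^\alpha(s/h)^2\le Cs^\alpha$.

*Case $s\ge h$.* The set lies in $\{\varrho\le s\}$. Inside $[0,S]^d$, this has volume at most

$$2dB^dR^{d-1}(Jh+s)\le4dh^{\alpha-1}s.$$

Outside, it has volume at most $(S+s)^d-S^d\le C(\Lambda s+s^d)$, since $S^{d-1}\le\Lambda$. Both quantities are at most $Cs^\alpha$, because $\alpha\le2\le d$.

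**The sign of a core is hidden.** Fix a block and condition on all signs outside its interior. Let $\mathbb P_\pm$ be the law of all the data given its core sign. We show that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

*Gold examples.* On the block, $\|v\|\le C\gamma R$. Replace the gold sample by one drawn with $v$ set to zero on the block. For any fixed signs, the KL divergence is at most $C\gamma^2kR^{d+2}\le C\gamma^2$. So the replacement changes each of $\mathbb P_\pm$ by at most $1/8$ in total variation. The new gold sample is independent of the block's signs. It remains to show that the two laws of the unlabeled sample are at distance $o(1)$.

*Unlabeled examples.* Replace the sample by a Poisson sample of mean $2n$, which contains $n$ points with probability $1-o(1)$. Given the signs, the data in different simplices are independent. The law $\mu_T^\sigma$ of the data in a simplex $T$ depends only on its vertex signs. It does not change when all of them are flipped.

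By (1), the density of the votes relative to the uniform law is

$$\tfrac12\prod_i(1+\lambda_iv_i)+\tfrac12\prod_i(1-\lambda_iv_i)=1+O(\|v\|^2).\tag{14}$$

On a wall simplex, $\|v\|\le C\gamma h$. Let $\mu_T^0$ be the law when $v=0$. Then

$$\mathrm{KL}(\mu_T^\sigma\,\|\,\mu_T^0)\le Cnh^d\gamma^4h^4=C\gamma^4 .$$

Apply Pinsker's inequality and sum over the $2^{d+1}$ sign patterns. The common part $\min_\sigma\mu_T^\sigma$ has mass at least $1-q$, where $q=C\gamma^2$. We can therefore write

$$\mu_T^\sigma=(1-q)\,\eta_T+q\,\eta_T^\sigma ,$$

where the law $\eta_T$ does not depend on the signs, and the law $\eta_T^\sigma$ is invariant under flipping all of them.

So we may declare each wall simplex of the block *open* independently with probability $q$. We draw its data from $\eta_T^\sigma$ if it is open, and from $\eta_T$ otherwise.

*Percolation.* Condition on the set of open simplices. Let $\mathcal V$ consist of the core's vertices and all vertices joined to them by chains of open simplices. Suppose $\mathcal V$ misses the boundary of the block, and flip every sign in $\mathcal V$.

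This maps the prior given core sign $+$ onto the prior given core sign $-$. It also preserves the law of the data, because each open simplex and each core simplex is flipped entirely or not at all. The two conditional laws therefore coincide.

Otherwise there is a chain of $J$ distinct open simplices in which consecutive ones share a vertex. There are at most $d!\,n$ starting simplices, and each simplex meets at most $C_d$ others. For small $\gamma$ we have $C_dq\le e^{-2}$. So such a chain exists with probability at most $d!\,n(C_dq)^J=o(1)$. This proves the total variation bound.

**Summing over blocks.** The field on a core is determined by the core sign. On the central cube of side $R/2$, we have $|v_1|\ge\gamma R/8$. By (5) and the total variation bound, every estimator has prior-averaged excess risk at least $cR^{d+1}$ on each core. By (13), the total is at least

$$cB^dR^{d+1}\ge c\Lambda R^2\ge\frac{c}{J^3}\,\Pi\min\{(k+1)^{-1/(d+2)},\Pi^{1/(d-1)}\}^2 .$$

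Together with the estimation term, this proves the claim. ∎

### B.3 Proof of Proposition 1

Draw $\xi$ uniformly and fix $z$. If $u(v(z)+\xi)\le s$, then at least $m-1$ coordinates have magnitude at most $s$. This has probability at most $\binom{m+1}2(s/\nu)^{m-1}$.

So for $\alpha<m-1$, the quantity $M(\xi)=\int u(v(z)+\xi)^{-\alpha}dP$ has finite expectation and is almost surely finite. Markov's inequality gives the $(\alpha,M(\xi))$-margin condition. To finish, take a sequence of exponents increasing to $m-1$. ∎

### B.4 Proof of Theorem 2

**Least squares.** In (a), let $w$ be the fit and $e(z)=\max_{i\ne j}|w_iw_j-v_iv_j|$. In (b), let $\theta$ be the truth, $\theta'$ the fit, and $e(z)=\|\bar\theta'-\bar\theta\|_2$.

For any fixed member of the net, the excess loss of one example is at most $Ce(z)$ in magnitude. Its mean is comparable to $\int e^2dP$. So its variance is at most a constant times its mean. The net also contains a member with $e\le C/n$. Bernstein's inequality and a union bound now give, for the minimizer,

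$$\mathbb E\int e^2\,dP\le CV/n.\tag{15}$$

**Gluing.** Let $0<s\le1$. Suppose that, outside a set of mass $\beta$, the space is partitioned into at most $K!$ pieces at pairwise distance at least $s/(4L)$. Let $A$ be the heaviest piece. Apply Definition 3 to each other piece and the union of the remaining ones. Each other piece has mass at most $4L\beta/(\Gamma s)$, so

$$P(\mathcal Z\setminus A)\le C(1+L/\Gamma)\,\beta/s.\tag{16}$$

**Upper bound in (a).** Let $s=(V/n)^{1/(\alpha+4)}$. Call $z$ *good* if $u(z)\ge s$ and $e(z)\le s^2/(64m)$. By the margin condition and (15), the other points have expected mass

$$\mathbb E\beta\le Ms^\alpha+C(V/n)s^{-4}\le Cs^\alpha .$$

At a good point, Lemma 1 applies with $\varepsilon=e/u\le s/(64m)$. Split the good points into $A_+$ and $A_-$ according to the sign of $w_{i^*}v_{i^*}$. By claim 3, on $A_\pm$ we have $\pm w_i\operatorname{sgn}(v_i)>s/8$ whenever $|v_i|\ge s/2$.

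Suppose $z\in A_+$ and $z'\in A_-$ are within distance $s/(4L)$. Choose $i$ with $|v_i(z)|\ge s$. Then $v_i(z')$ has the same sign and magnitude at least $s/2$. Hence $|w_i(z)-w_i(z')|>s/4$, which contradicts the Lipschitz bound. So (16) applies.

Relabel so that the heavier piece is $A_+$. By claim 1 of Lemma 1,

$$\mathbb E\,\mathcal E^\circ\le C(1+L/\Gamma)s^{\alpha-1}+C\,\mathbb E\int_{u\ge s}\frac eu\,dP .$$

If $\alpha\le4$, the last term is at most $C\sqrt{V/n}/s=Cs^{(\alpha+2)/2}\le Cs^{\alpha-1}$. If $\alpha>4$, then $\int u^{-2}dP\le C$, and Cauchy–Schwarz bounds the term by $C\sqrt{V/n}$.

**Lower bound in (a).** Let $P$ be the standard exponential law, which is $1$-isoperimetric, and take full coverage. Put $s=n^{-1/(\alpha+4)}$ and define $z_0$ by $\exp(-z_0)=s^{\alpha-1}$. Let

$$\varphi^+(z)=\big(\min\{|z-z_0|,1\},\ (s-|z-z_0|)_+\big).$$

Obtain $\varphi^-$ by negating the first coordinate for $z>z_0$. Take $\mathcal F=\{\Phi(\varphi^+),\Phi(\varphi^-)\}$ with $\gamma$ small.

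We have $\|\varphi^\pm\|\ge s/2$ everywhere. For $s/2\le x<1$, we have $P(\|\varphi^\pm\|\le x)\le Cxs^{\alpha-1}\le Cx^\alpha$. So the margin condition holds.

The two vote laws differ only on $[z_0,z_0+s]$, which has mass at most $s^\alpha$. By (14), the samples have KL divergence at most $C\gamma^4ns^{\alpha+4}\le1/2$.

Under any choice of global signs, the two fields are opposite on $[0,z_0-1]$ or on $[z_0+1,\infty)$. On both sets $|v_1|=\gamma$, and for large $n$ both have mass at least $cs^{\alpha-1}$. By (5) and Le Cam's two-point bound, every estimator has $\mathbb E\,\mathcal E^\circ\ge cs^{\alpha-1}$ under one of the fields.

**Part (b).** We use the Łojasiewicz inequality [19, Corollary 2.6.7]. If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1$ vanishes wherever $f_2$ does, then $|f_1|^p\le C|f_2|$ for some integer $p\ge1$ and constant $C$.

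By Definition 4, it applies on $\Theta\times\Theta$ and gives

$$\Big(u(\theta)\min_\pi\|\theta'-\pi\theta\|_1\Big)^p\le C\|\bar\theta'-\bar\theta\|_2,$$

where $\pi$ ranges over row permutations.

Let $s=(V/n)^{1/(4p+2)}$. Call $z$ good if $u\ge s$ and $e\le cs^{2p}$. For small $c$, every good point has a permutation $\pi$ with $\|\theta'-\pi\theta\|_1\le s/4$. This permutation is unique, because distinct permutations of $\theta$ are at least $s$ apart. Let $A_\pi$ be the set of good points with permutation $\pi$.

The function $z\mapsto\|\theta'(z)-\pi\theta(z)\|_1$ is $2L$-Lipschitz. It is at most $s/4$ on $A_\pi$ and at least $3s/4$ on every other piece. So the pieces are at pairwise distance at least $s/(4L)$, and (16) applies.

By (15), $\mathbb E\beta\le Ms^\alpha+Cs^2$. Relabel according to the heaviest piece. On that piece, the pointwise excess risk is at most the $\ell_1$ error, which is at most $s/4$. Therefore

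$$\mathbb E\,\mathcal E^\circ\le s/4+C(1+L/\Gamma)(s^{\alpha-1}+s).$$

This proves the claim with $\zeta=\min\{1,\alpha-1\}/(4p+2)$. ∎
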